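\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dG}{\mathrm{d}\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
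\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{assumption*}{Assumption}

\title{Independent control of a time-dependent Kohn-Sham model and of the
multi-electron Schr\"odinger equation in domains with a generic corner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control fields for multi-electron systems are often computed with an adiabatic
time-dependent Kohn-Sham model, although they are meant to act on the true electrons.
We ask which pairs of final states, one for the model and one for the Schr\"odinger
equation with Coulomb repulsion, can be produced by the same field. We consider
$N\ge2$ spinless electrons, a bounded local exchange-correlation potential satisfying a
Lipschitz condition (such as the local density approximation with a cut-off), and one
dipole control of unrestricted amplitude. The domain is a bounded convex subset of
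$\R^3$ on which the dipole potential is minimal at a non-resonant trihedral corner; we
show that this holds for almost every tetrahedron and polarization. In this setting,
every pair of final states is approximately reachable in $L^2$, in any positive time. As a
consequence, there are density tracking problems whose optimal controls almost empty a
given region according to the Kohn-Sham model, while they drive almost all of the true
electronic charge into that region.
\end{abstract}

\section{Introduction}

The Schr\"odinger equation (SE) for $N$ electrons is posed in $3N$ space dimensions,
which puts its optimal control out of computational reach except for very small $N$.
Time-dependent density functional theory replaces it by $N$ coupled equations in three
dimensions, the time-dependent Kohn-Sham (TDKS) equations \cite{KS,RG,vL}. With the exact
exchange-correlation potential, which depends on the whole history of the density, the two
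descriptions give the same density; see \cite{LLO} for a rigorous version of this statement
for analytic data on the torus. This is the reason why control fields are computed with
the TDKS equations \cite{CWG}.

In practice, the exact potential is replaced by an adiabatic local one. Sprengel,
Ciaramella, and Borz\`i \cite{SCB} studied optimal control problems for such a model on a
bounded domain, with a scalar control, an exchange potential that is cut off at large
densities, and two objectives: to track a density and to empty a region. They motivate
their analysis by the fact that the control enters the TDKS model and the SE in the same
way, so that a field found for the former can be used for the latter. This leads to the
question of the present work.
\begin{quote}
\emph{If the final state that a field produces in the adiabatic TDKS model is known, what
can be concluded about the final state that the same field produces in the SE?}
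\end{quote}
Numerical studies give mixed evidence. Fields optimized for ionization retain part of their
effect in an exactly solved two-electron system \cite{HRG}, whereas adiabatic functionals
perform badly for resonant driving and charge transfer \cite{RN,Maitra}. We are not aware of a
mathematical result on this question.

We prove that, without a bound on the field, nothing can be concluded. The result concerns
the model of \cite{SCB} with a dipole control, posed on a convex domain in $\R^3$ that has a
generic trihedral corner at the minimum of the dipole potential. There, one scalar control
steers the Kohn-Sham orbitals arbitrarily close to any orthonormal family and, at the same
time, the true wave function arbitrarily close to any antisymmetric state. The time horizon
can be as short as we like. We deduce that globally optimal controls of the tracking
problem of \cite{SCB} can give the wrong final density for the true system to any degree.
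For a fixed tolerance, this last conclusion persists on nearby smooth domains.

Simultaneous controllability is known for families of \emph{linear} quantum systems when
the time is not restricted; see \cite{TRLR,Chambrion,BCCS,MN}. In small time, a dipole
field does not give approximate controllability on $\R^n$ if the potential is smooth and at
most quadratic \cite{BCT}. Positive small-time results were obtained by Beauchard and
Pozzoli \cite{BP1,BP2} for linear equations, by Beauchard, Carles, and Pozzoli \cite{BCP} for
the logarithmic nonlinearity, and by Nersesyan \cite{Ner1,Ner2} for power nonlinearities
on tori. These small-time results concern one equation driven by several controls. Here, one
control drives a nonlinear nonlocal system together with a many-body equation, and the
two have the same one-particle Hamiltonian.

Our proof has three parts. First, an explicit pulse compresses both systems into a
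neighbourhood of the corner of size $\eps$. The use of dilations to turn large-time control
into small-time control is due to \cite{BP1}, where the dilations come from an additional
quadratic control. We obtain them from the walls, through a variant of the pseudo-conformal
energy of Ginibre and Velo \cite{GV}. Second, the criterion of \cite{BCCS} provides all one-particle
unitary operators in a time of order $\eps^2$, while the Coulomb terms act in a time of order $\eps$.
Third, we separate the two systems. The Kohn-Sham interaction moves the orbitals by a one-particle
operator and can therefore be undone, whereas the true interaction cannot. This part is
related to the universality of one- and two-particle fermionic gates \cite{BK,OZ}. The
difference is that our gates must bring the Kohn-Sham orbitals back to where they were.

The plan of the paper is the following. Section~\ref{sec:model} introduces the two models, and
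Section~\ref{sec:form} formulates the control problems and the results. Section~\ref{sec:theory}
proves the controllability theorem, and Section~\ref{sec:oct} applies it to optimal controls.
After the conclusion, Appendix~\ref{app} shows that almost every corner is non-resonant.

\section{The TDKS model and the multi-electron system}\label{sec:model}

Let $N\ge2$, let $p\in\R^3\setminus\{0\}$ be the polarization, and put $z(x)=p\cdot x$.
The TDKS model for the orbitals $\Psi=(\psi_1,\dots,\psi_N)$, with density
$\rho_\Psi=|\Psi|^2$, is
\begin{equation}\label{KS}
 i\partial_t\Psi=\bigl(-\Delta+V_0+u(t)z+V_H(\Psi)+V_{xc}(\rho_\Psi)\bigr)\Psi
 \ \text{ in }\Omega,\qquad
 V_H(\Psi)(x)=\int\frac{\rho_\Psi(y)}{|x-y|}\dd y .
\end{equation}
It approximates the following SE for an antisymmetric function $\Phi(x_1,\dots,x_N)$:
\begin{equation}\label{SE}
 i\partial_t\Phi=\Bigl(\sum_{j=1}^N\bigl(-\Delta_j+V_0(x_j)+u(t)z(x_j)\bigr)+W\Bigr)\Phi
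 \ \text{ in }\Omega^N,\qquad W=\sum_{j<l}\frac1{|x_j-x_l|}.
\end{equation}
The true density is $\rho_\Phi(x)=N\int|\Phi(x,x_2,\dots,x_N)|^2\dd x_2\cdots\dd x_N$. Both
equations carry homogeneous Dirichlet conditions, and functions are extended by zero outside
their domain. We denote the $L^2$ norm by $\|\cdot\|$; the scalar product is antilinear in
its first argument. For an open set $G\subset\R^3$, the joint state space is
\[
 \cX(G)=\Bigl\{(\Psi,\Phi)\in L^2(G)^N\times{\textstyle\bigwedge^N}L^2(G):\
 \ip{\psi_j}{\psi_l}=\delta_{jl},\ \|\Phi\|=1\Bigr\}.
\]
A state is called \emph{regular} if its components belong to $H^2\cap H^1_0$.
The following hypotheses are in force in the whole paper.

\begin{assumption*}
\begin{enumerate}
\item The set $\Omega\subset\R^3$ is open, bounded, and convex, and $V_0\in L^\infty(\Omega;\R)$.
\item The function $V_{xc}:[0,\infty)\to\R$ is bounded and continuous, and
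 $\zeta\mapsto V_{xc}(|\zeta|^2)\zeta$ is Lipschitz continuous on $\C^N$. This covers the potentials of
 \cite{SCB}, for every value of the cut-off.
\item The initial state $X^0=(\Psi^0,\Phi^0)\in\cX(\Omega)$ is regular. For example, $\Phi^0$
 may be the Slater determinant of $\Psi^0$, or both may be ground states of their models.
\end{enumerate}
\end{assumption*}

To treat \eqref{KS} and \eqref{SE} together, we write either equation as
\begin{equation}\label{U}
 i\partial_t\psi=-\Delta\psi+uZ\psi+\cN(\psi)+b(\psi)\psi\quad\text{in }\cO\subset\R^m,
\end{equation}
with the following notation.
\[
\begin{array}{c|c|c|c|c|c|c}
 &\psi&\cO&Z&\cN(\psi)&b(\psi)&E_C\\ \hline
 \text{TDKS}&\Psi&\Omega&z&V_H(\Psi)\Psi&V_0+V_{xc}(\rho_\Psi)&\frac12\ip{\Psi}{V_H(\Psi)\Psi}\\
 \text{SE}&\Phi&\Omega^N&\sum_jz(x_j)&W\Phi&\sum_jV_0(x_j)&\ip{\Phi}{W\Phi}
\end{array}
\]
The energy is $E=\|\nabla\psi\|^2+u\ip{\psi}{Z\psi}+E_C+E_b$. Here $E_b=\int V_0\rho_\Phi$ for the SE,
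and $E_b=\int\bigl(V_0\rho_\Psi+\int_0^{\rho_\Psi}V_{xc}\bigr)$ for the TDKS model. All
solutions below have $\|\psi\|^2\le N$, so that $|E_b|\le C$. Hardy's inequality
$\||\cdot-y|^{-1}f\|\le2\|\nabla f\|$ in $\R^3$ gives
\begin{equation}\label{hardy1}
 \|\cN(\psi)\|\le C\|\nabla\psi\|,\qquad 0\le E_C\le C\|\nabla\psi\| .
\end{equation}
Together with the inequalities of Cauchy-Schwarz and Minkowski, it also gives
\begin{equation}\label{hardy2}
 \|V_H(\Psi)\|_{L^\infty}\le C\|\nabla\Psi\|,\qquad
 \|(V_H(\tilde\Psi)-V_H(\Psi))\Psi\|\le2\|\rho_{\tilde\Psi}-\rho_\Psi\|_{L^1}\|\nabla\Psi\|
 \le C\|\nabla\Psi\|\,\|\tilde\Psi-\Psi\| .
\end{equation}
In particular, the Hartree term is Lipschitz continuous for the $L^2$ norm on bounded subsets of $H^1$.

The domains in \cite{SCB} have a $C^2$ boundary, so we include the well-posedness result that we need.

\begin{lemma}\label{lem:wp}
Let $u$ be piecewise $H^1$ on $[0,T]$, with finitely many jumps, and let
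$\psi(0)\in H^2\cap H^1_0(\cO)$. Then \eqref{U} has a solution in
$L^\infty(0,T;H^2\cap H^1_0)\cap W^{1,\infty}(0,T;L^2)$, and $\dot E=\dot u\ip{\psi}{Z\psi}$
between the jumps. If $\psi,\tilde\psi\in L^\infty(0,T;H^1_0)$ are weak solutions with
controls $u,\tilde u$, then
\begin{equation}\label{stab}
 \|\tilde\psi(t)-\psi(t)\|\le\bigl(\|\tilde\psi(0)-\psi(0)\|+C\|\tilde u-u\|_{L^1(0,t)}\bigr)
 \exp\Bigl(C\int_0^t(1+\|\nabla\psi\|)\dd t'\Bigr),
\end{equation}
where $C$ is independent of the solutions and of the controls. In particular, the solution
is unique. The joint flow of \eqref{KS}--\eqref{SE} preserves $\cX(\Omega)$.
\end{lemma}

\begin{proof}
We subtract the two equations, pair with $\tilde\psi-\psi$, and take the imaginary part. The
symmetric operators $-\Delta$, $\tilde uZ$, and $W$ or $V_H(\tilde\Psi)$, applied to $\tilde\psi-\psi$,
do not contribute. By \eqref{hardy2} and the assumption on $V_{xc}$, the other terms have norm at most
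$C(1+\|\nabla\psi\|)\|\tilde\psi-\psi\|+C|\tilde u-u|$. Gronwall's lemma gives \eqref{stab}.

Let $\psi_n$ be the Galerkin approximations in the spectral subspaces of the Dirichlet Laplacian.
They conserve the norm and satisfy the energy identity. Hence they are bounded in $H^1$ in terms of
$\|\psi(0)\|_{H^1}$ and of the supremum and total variation of $u$. They also satisfy \eqref{stab}.
We apply it to $\psi_n(\cdot+\tau)$ and $\psi_n$, divide by $\tau$, and let $\tau\downarrow0$. Since $u$
has bounded variation and $\|\partial_t\psi_n(0)\|$ is bounded, $\partial_t\psi_n$ is bounded
in $L^\infty(0,T;L^2)$. By the equation, so is $\Delta\psi_n$, and the convexity of $\cO$ gives a bound
in $H^2$ \cite[Theorem 3.2.1.2]{Grisvard}. A subsequence converges in $C([0,T];H^1_0)$ to a solution
with the stated regularity, which allows us to differentiate $E$. Antisymmetry is preserved by uniqueness.
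The norm of $\Phi$ and the products $\ip{\psi_j}{\psi_l}$ are conserved, because the potentials
are real and all orbitals see the same one.
\end{proof}

It will be important that the right-hand side of \eqref{stab} does not contain $\nabla\tilde\psi$.
We denote the joint solution with initial state $X^0$ by $X(t;u)=(\Psi(t;u),\Phi(t;u))$.

\section{Formulation of the control problems}\label{sec:form}

Let $e_1,e_2,e_3\in\R^3$ be linearly independent, with $p\cdot e_i=1$, and let
\[
 K=\{y_1e_1+y_2e_2+y_3e_3:\ y_1,y_2,y_3>0\}.
\]
The triple $(e_1,e_2,e_3)$ determines both $K$ and $p$, and $z\ge c|x|$ on $K$ with $c>0$. For $v>0$, let
$h_v=-\Delta+vz$ be the self-adjoint operator in $\fh=L^2(K)$ with form domain
$Q=\{\phi\in H^1_0(K):z^{1/2}\phi\in L^2\}$. The embedding $Q\subset\fh$ is compact. We denote the
eigenvalues of $h=h_1$ by $\lambda_j$, and real orthonormal eigenfunctions by $\phi_j$, $j\in\N=\{1,2,\dots\}$.

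\begin{definition}\label{def:nr}
The pair $(K,p)$ is \emph{non-resonant} if the eigenvalues of $h$ are simple and the following graph on
$\N$ is connected: $j\ne k$ are joined if $\ip{\phi_j}{z\phi_k}\ne0$ and
$\lambda_j-\lambda_k\ne\lambda_l-\lambda_n$ for all $(l,n)\ne(j,k)$. We say that $\Omega$ has a
\emph{non-resonant corner} if $\Omega\cap B_r(0)=K\cap B_r(0)$ for some $r>0$ and some non-resonant pair $(K,p)$.
\end{definition}

In this case, convexity gives $\Omega\subset K$, so the corner is the minimum point of $z$. Placing it
at the origin only adds a constant to $z$, which affects the solutions by global phases.

\begin{theorem}\label{thm:generic}
The pair $(K,p)$ is non-resonant for almost every $(e_1,e_2,e_3)\in\R^9$. In particular, for almost every
choice of a tetrahedron and of $p$, the vertex at which $z$ is minimal is a non-resonant corner.
\end{theorem}

The proof is in Appendix~\ref{app}. Our main result is the following.

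\begin{theorem}\label{thm:main}
Suppose that $\Omega$ has a non-resonant corner. For every $T>0$, $\delta>0$, and
$(\Psi^1,\Phi^1)\in\cX(\Omega)$, there is a control $u\in C_c^\infty(0,T;\R)$ such that
\[
 \|\Psi(T;u)-\Psi^1\|+\|\Phi(T;u)-\Phi^1\|<\delta .
\]
\end{theorem}

No relation between $\Psi^1$ and $\Phi^1$ is required. Thus a field can be chosen to reach a Slater
determinant in both models, and it can equally be chosen to give them unrelated final states.

Next, we consider the reduced cost functional of \cite{SCB}, defined for $u\in H^1(0,T;\R)$ by
\begin{equation}\label{J}
 \hat J_\nu(u)=\frac\beta2\int_0^T\|\rho_\Psi(t)-\rho_d(t)\|^2\dd t
 +\frac\eta2\int_A\rho_\Psi(x,T)\dd x+\frac\nu2\|u\|_{H^1(0,T)}^2 ,\qquad\nu>0 .
\end{equation}

\begin{theorem}\label{thm:oct}
Suppose that $\Omega$ has a non-resonant corner. Let $T>0$, and let $A\subset\Omega$ be a measurable
set such that $A$ and $\Omega\setminus A$ have positive measure.
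\begin{enumerate}
\item[(a)] Let $\beta=0$ and $\eta>0$. Then $\min\hat J_\nu\to0$ as $\nu\to0$. For every $q\in[0,N]$,
 there are controls $u_\nu$ for which $\hat J_\nu(u_\nu)\to0$ and $\int_A\rho_\Phi(T)\to q$.
\item[(b)] Let $\beta>0$, $\eta=0$, and $\delta>0$. There is a target $\rho_d$, which is the TDKS density
 of a smooth control, such that for all sufficiently small $\nu$, every global minimizer of $\hat J_\nu$ gives
 \begin{equation}\label{fail}
  \int_A\rho_\Psi(x,T)\dd x<\delta\qquad\text{and}\qquad\int_A\rho_\Phi(x,T)\dd x>N-\delta .
 \end{equation}
\item[(c)] Let $\Omega_j$ be increasing convex domains with union $\Omega$, for instance with smooth boundaries.
 Let $X^0_j\in\cX(\Omega_j)$ be regular, bounded in $H^1$, and convergent to $X^0$ in $L^2$. For each fixed
 $\delta>0$, the conclusion of (b) holds for $\Omega_j$, $X_j^0$, and $A\cap\Omega_j$ if $j$ is large.
\end{enumerate}
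\end{theorem}

The controls in (a) are only asymptotically optimal, whereas (b) and (c) concern the minimizers themselves.

\begin{remark}
The confinement matters. In a harmonic trap on $\R^3$, the centres of mass of $\rho_\Psi$ and $\rho_\Phi$
solve the same forced oscillator equation \cite{Dobson}, and so they cannot be controlled independently.
\end{remark}

\section{Theoretical analysis of the joint control problem}\label{sec:theory}

This section proves Theorem~\ref{thm:main}. We assume that $\Omega$ has a non-resonant corner and put
$\theta=T/2$. For functions on $K$ or $K^N$, we write $\|\psi\|_Q^2=\|\nabla\psi\|^2+\ip{\psi}{Z\psi}$.
Sets that are bounded in this norm are relatively compact in $L^2$. The unitary dilations
$(D_\eps\psi)(y)=\eps^{m/2}\psi(\eps y)$ map $\cX(\Omega)$ into $\cX(K)$.

\subsection{Compression into the corner}

\begin{lemma}\label{lem:comp}
Let $\ell(t)=(\theta-t)^{3/4}$, and let $\psi$ solve \eqref{U} on $[0,\theta)$ with $u=\ell^{-3}$ and
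$\psi(0)\in H^2\cap H^1_0$. Then
\[
 \sup_{0\le t<\theta}\|D_{\ell(t)}\psi(t)\|_Q^2
 =\sup_{0\le t<\theta}\bigl(\ell^2\|\nabla\psi\|^2+\ell^{-1}\ip{\psi}{Z\psi}\bigr)<\infty .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=x\cdot\nabla+m/2$, $M=\Im\ip{\psi}{\Lambda\psi}$, and $I=\|x\psi\|^2$. The regularity in
Lemma~\ref{lem:wp} gives $\dot I=4M$ and $\dot M=2\Re\ip{i\partial_t\psi}{\Lambda\psi}$.
Since $\cO$ is convex and $0\in\overline\cO$, we have $D_\lambda\psi\in H^1_0(\cO)$ for $\lambda\ge1$. Therefore
\[
 \lambda^2\|\nabla\psi\|^2=\|\nabla D_\lambda\psi\|^2\ge\|\nabla\psi\|^2+2\Re\ip{-\Delta\psi}{D_\lambda\psi-\psi}.
\]
Dividing by $\lambda-1$ and letting $\lambda\downarrow1$, we get
$2\Re\ip{-\Delta\psi}{\Lambda\psi}\le2\|\nabla\psi\|^2$. Now $Z$ is homogeneous of degree $1$, and the
Coulomb kernel is homogeneous of degree $-1$. Hence
\begin{equation}\label{virial}
 \dot M\le2\|\nabla\psi\|^2-u\ip{\psi}{Z\psi}+E_C+R_b,\qquad R_b=\int b(\psi)\Div(x|\psi|^2)\dd x .
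\end{equation}

Let $\nabla_\ell=\nabla-i\dot\ell x/(2\ell)$, choose a constant $C_0$ with $\ell^2E_b+C_0\ge1$, and define
\[
 \cE=\ell^2E-\ell\dot\ell M+\tfrac14\dot\ell^2I+C_0
 =\ell^2\|\nabla_\ell\psi\|^2+\ell^{-1}\ip{\psi}{Z\psi}+\ell^2E_C+\ell^2E_b+C_0 .
\]
From $\dot E=\dot u\ip{\psi}{Z\psi}$ and $\ell\dot u=-3\dot\ell u$, we compute
\[
 \dot\cE=\ell\dot\ell\bigl(2E-\dot M-3u\ip{\psi}{Z\psi}\bigr)-\ell\ddot\ell\,\Im\ip{x\psi}{\nabla_\ell\psi}.
\]
By \eqref{virial}, the bracket is at least $E_C+2E_b-R_b\ge-C-|R_b|$. Moreover,
$\nabla|\psi|^2=2\Re(\bar\psi\cdot\nabla_\ell\psi)$ implies $|R_b|\le C(1+\|x\psi\|\,\|\nabla_\ell\psi\|)$.
Since $|x|^2\le CZ$ on $\cO$, we also have
\[
 \|x\psi\|^2\le C\ell\cE,\qquad \|\nabla_\ell\psi\|^2\le\ell^{-2}\cE .
\]
As $\dot\ell<0$, these estimates give
\[
 \dot\cE\le C\bigl(\ell|\dot\ell|+\ell^{1/2}|\dot\ell|+\ell^{1/2}|\ddot\ell|\bigr)\cE\le C(\theta-t)^{-7/8}\cE .
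\]
The coefficient is integrable, so $\cE$ is bounded. Finally,
$\ell\|\nabla\psi\|\le\ell\|\nabla_\ell\psi\|+\frac12|\dot\ell|\,\|x\psi\|\le C+C(\theta-t)^{1/8}$.
\end{proof}

\subsection{Dynamics in the corner}

If $u=\eps^{-3}v$ with a constant $v>0$, then $\tau\mapsto D_\eps\psi(t_0+\eps^2\tau)$, again denoted by $\psi$, solves
\begin{equation}\label{resc}
 i\partial_\tau\psi=-\Delta\psi+vZ\psi+\eps\cN(\psi)+\eps^2b_\eps\psi\quad\text{in }\eps^{-1}\cO,
 \qquad |b_\eps|\le C .
\end{equation}
Let $H_v$ denote $h_v$ acting on each orbital in the TDKS case, and the sum of the $N$ one-particle
operators $h_v$ on $\cH=\bigwedge^N\fh$ in the SE case. For a unitary operator $U$ on $\fh$, we write
$\Gamma(U)=U^{\otimes N}|_\cH$ and $U\cdot(\Psi,\Phi)=(U\Psi,\Gamma(U)\Phi)$. For a bounded operator $\kappa$
on $\fh$, $\dG(\kappa)$ is the sum of the $N$ one-particle copies of $\kappa$.

Put $\eps_k=1/k$. To avoid extracting subsequences repeatedly, we take all limits in $k$ along one fixed free
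ultrafilter on $\N$. Then every sequence in a compact metric space has a limit. We also fix
$\chi\in C_c^\infty(B_r(0);[0,1])$ on $\R^m$, with $\chi=1$ near $0$, and put $\chi_k(y)=\chi(\eps_ky)$.

\begin{lemma}\label{lem:lim}
Let $\psi_k$ solve \eqref{resc} with $\eps=\eps_k$ and regular data such that $\sup_k\|\psi_k(0)\|_Q<\infty$. Then
$\|\psi_k(\tau)\|_Q$ is bounded uniformly in $k$ and $\tau\ge0$. The functions
$\xi_k(s)=e^{isH_v/\eps_k}\psi_k(s/\eps_k)$ converge in $C([0,1];L^2)$ to a Lipschitz function $\xi$.
For every eigenfunction $w$ of $H_v$,
\begin{equation}\label{avg}
 \ip{w}{\xi(s)-\xi(0)}=-i\lim_k\int_0^s\ip{w}{G(\sigma/\eps_k,\xi_k(\sigma))}\dd\sigma,
 \qquad G(\tau,\xi)=e^{i\tau H_v}\cN(e^{-i\tau H_v}\xi).
\end{equation}
\end{lemma}

\begin{proof}
The bound follows from \eqref{hardy1} and the conservation of the rescaled energy, which equals
$\|\nabla\psi\|^2+v\ip{\psi}{Z\psi}+\eps E_C+O(\eps^2)$. Thus the $\xi_k(s)$ are also bounded in $Q$, and they lie
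in a fixed compact subset of $L^2$.

Let $H_vw=\lambda w$. Then $\chi_kw\in H^1_0(\eps_k^{-1}\cO)$, and
\[
 \|(H_v-\lambda)\chi_kw\|=\|2\nabla\chi_k\cdot\nabla w+w\Delta\chi_k\|=o(\eps_k),
\]
because $\nabla w\in L^2$ and $\nabla\chi_k=O(\eps_k)$ is supported where $|y|\ge c/\eps_k$. We test \eqref{resc}
with $e^{-i\lambda\tau}\chi_kw$, integrate over $0\le\tau\le s/\eps_k$, and use $\chi_kw\to w$. This gives
\[
 \ip{w}{\xi_k(s)-\xi_k(0)}=-i\int_0^s\ip{w}{G(\sigma/\eps_k,\xi_k(\sigma))}\dd\sigma+o(1)
\]
uniformly in $s\in[0,1]$. By \eqref{hardy1}, $\|G(\sigma/\eps_k,\xi_k(\sigma))\|\le C$. The Arzel\`a-Ascoli theorem
shows that each coordinate $\ip{w}{\xi_k}$ converges uniformly, and by compactness so does $\xi_k$. This proves
\eqref{avg}. Applying it to finite combinations of eigenfunctions, we obtain $\|\xi(s)-\xi(s')\|\le C|s-s'|$.
\end{proof}

For large $k$, let $t_k=\theta-\eps_k^{4/3}>0$, so that $\ell(t_k)=\eps_k$. We call a sequence $(X_k)$
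\emph{attainable} if it is bounded in $Q$ and
\[
 X_k=D_{\eps_k}X(t_k+\sigma_k;u_k),\qquad \sigma_k\ge0,\quad\sigma_k=O(\eps_k),
\]
where $u_k=\ell^{-3}$ on $[0,t_k]$ and $u_k$ is piecewise constant afterwards. Let $\cR\subset\cX(K)$ be the
$L^2$ closure of the set of limits of attainable sequences. By Lemma~\ref{lem:comp}, with $\sigma_k=0$, the set
$\cR$ is not empty. We now find two kinds of maps that preserve it.

\begin{lemma}\label{lem:one}
If $X\in\cR$ and $U$ is unitary on $\fh$, then $U\cdot X\in\cR$.
\end{lemma}

\begin{proof}
Let $(X_k)$ be attainable with limit $X$. We continue $u_k$ by $\eps_k^{-3}v$ for a time $\eps_k^2\tau$.
By Lemma~\ref{lem:lim}, evaluated at $s=\eps_k\tau\to0$, the new sequence is attainable and has the limit
$e^{-i\tau h_v}\cdot X$. As $\cR$ is closed, it remains to show that finite products of the operators
$e^{-i\tau h_v}$, with $\tau>0$ and $1\le v\le3/2$, are strongly dense in the unitary group.

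This is the conclusion of \cite[Theorem 2.11]{BCCS}. For a simple spectrum, its hypotheses are the connectedness
in Definition~\ref{def:nr}, the inclusions $z\phi_j\in\fh$, and the essential self-adjointness of $h+(v-1)z$ on
the span of the $\phi_j$. To check the last two, let $z_R=Rz/(R+z)$, which is bounded and concave. For
$\phi$ in the domain of $h$,
\[
 \Re\ip{h\phi}{z_R\phi}=\int z_R|\nabla\phi|^2-\frac12\int(\Delta z_R)|\phi|^2+\int zz_R|\phi|^2\ge\|z_R\phi\|^2 .
\]
Letting $R\to\infty$, we get $\|z\phi\|\le\|h\phi\|$, and the Kato-Rellich theorem applies.
\end{proof}

Let $\Pi_\lambda$ be the eigenprojections of $H_1$ on $\cH$, which have finite rank. The averaged interaction is
the self-adjoint operator $\overline W=\bigoplus_\lambda\Pi_\lambda W\Pi_\lambda$.

\begin{lemma}\label{lem:wait}
Let $\Psi$ be an orthonormal family of $N$ finite linear combinations of the $\phi_j$. There are a bounded
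self-adjoint operator $\kappa$ on $\fh$ and unitary operators $U_s=1-is\kappa+O(s^2)$, the remainder being in
operator norm, such that for all small $s\ge0$ and all $\Phi$,
\[
 (\Psi,\Phi)\in\cR\quad\Longrightarrow\quad\bigl(\Psi,\ \Gamma(U_s)^*e^{-is\overline W}\Phi\bigr)\in\cR .
\]
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:lim} with $v=1$. In the SE case, $\ip{w}{G(\tau,\xi)}=\ip{e^{i\tau(H_1-\lambda)}Ww}{\xi}$.
The functions $\sigma\mapsto e^{i\sigma(H_1-\lambda)/\eps_k}Ww$ converge weakly in $L^2(0,1;\cH)$ to
$\Pi_\lambda Ww=\overline Ww$. Hence \eqref{avg} gives $\xi(s)=e^{-is\overline W}\xi(0)$.

In the TDKS case, we first take the reference solutions with data $\chi_k\Psi$, and we call the limit $F_s$
instead of $\xi(s)$. It is an orthonormal family, and $\|F_s-\Psi\|\le Cs$. By \eqref{hardy2}, replacing
$\xi_k(\sigma)$ by $\Psi$ in \eqref{avg} causes an error of at most $Cs^2\|w\|$, for every finite combination $w$
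of eigenfunctions. The function $G(\tau,\Psi)$ is a finite sum of terms $e^{i\tau(H_1-\omega)}f$ with
$\omega\in\R$ and $f\in L^2$, so it has a time average $\overline G\in L^2$. We conclude that
\begin{equation}\label{Fs}
 F_s=\Psi-is\overline G+O(s^2)\quad\text{in }L^2 .
\end{equation}

Now let $(\Psi,\Phi)\in\cR$ and $\delta>0$. Take an attainable sequence whose limit $(\Psi',\Phi')$ is within
$\delta$ of $(\Psi,\Phi)$, and continue its controls by $\eps_k^{-3}$ for the time $\eps_ks$. The new sequence
is attainable, and its limit is $S\cdot(F_s',e^{-is\overline W}\Phi')$. Here $F_s'$ is the limit given by
Lemma~\ref{lem:lim}, and $S$ is the strong limit of $e^{-ish/\eps_k}$, a diagonal unitary operator. In the original
variables, the reference solutions have gradients of norm at most $C/\eps_k$ during the time $\eps_ks$. Thus
\eqref{stab} gives $\|F_s'-F_s\|\le C\delta$, with $C$ independent of the attainable sequence. We remove $S$ by
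Lemma~\ref{lem:one} and let $\delta\to0$. This shows that $(F_s,e^{-is\overline W}\Phi)\in\cR$.

By Lemma~\ref{lem:one}, it remains to find $U_s$ with $U_s\Psi=F_s$. We regard $\Psi$ and $F_s$ as isometries
from $\C^N$ to $\fh$ and put
\[
 L_s=F_s\Psi^*+(1-F_sF_s^*)(1-\Psi\Psi^*),\qquad U_s=L_s(L_s^*L_s)^{-1/2}.
\]
Since $L_0=1$, the operator $U_s$ is unitary for small $s$, and \eqref{Fs} gives the required expansion. Finally,
$L_s^*L_s\Psi=\Psi$, and hence $U_s\Psi=L_s\Psi=F_s$.
\end{proof}

\subsection{Separation of the two systems}

Our aim in this subsection is the following result.

\begin{theorem}\label{thm:R}
We have $\cR=\cX(K)$.
\end{theorem}

To prove it, we first select eigenfunctions of which only two interact appreciably. Put
\[
 \omega_{jl}=\frac12\iint\frac{|\phi_j(x)\phi_l(y)-\phi_l(x)\phi_j(y)|^2}{|x-y|}\dd x\dd y>0,\qquad j\ne l .
\]

\begin{lemma}\label{lem:sparse}
For every $d\ge3$ and $\delta>0$, there are indices $j_1=1$, $j_2=2<j_3<\dots<j_d$ such that
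$\omega_{j_ij_n}<\delta$ for all $i<n$ with $n\ge3$.
\end{lemma}

\begin{proof}
The heat kernel of $h$ is bounded by the free one. Hence, for every ball $B$,
\[
 \sum_je^{-t\lambda_j}\int_B\phi_j^2\le(4\pi t)^{-3/2}|B| .
\]
On the other hand, $K$ contains arbitrarily large cubes. The min-max principle and Weyl's law on these cubes give
$t^{3/2}\sum_je^{-t\lambda_j}\to\infty$ as $t\downarrow0$. Therefore $\liminf_j\int_B\phi_j^2=0$.

By Hardy's inequality, $|\cdot|^{-1}*\phi_j^2$ is bounded, and its value at $x$ is at most
$2/|x|+2\|\nabla\phi_j\|\,\|\phi_j\|_{L^2(|y|>|x|/2)}$. Given $j_1,\dots,j_{n-1}$, the function
$V=\sum_{i<n}|\cdot|^{-1}*\phi_{j_i}^2$ is thus bounded and vanishes at infinity. It follows that
$\liminf_j\int V\phi_j^2=0$. Since $\omega_{j_ij}\le2\int V\phi_j^2$, we can choose $j_n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:R}]
Let $\Psi_*=(\phi_1,\dots,\phi_N)$ and $\mathcal S=\{\Phi:(\Psi_*,\Phi)\in\cR\}$. This set is closed. The unitary
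group acts transitively on orthonormal families of $N$ vectors. By Lemma~\ref{lem:one}, $\mathcal S$ is therefore
not empty, and it suffices to show that it is the unit sphere of $\cH$.

Let $\mathcal G$ be the semigroup of the unitary operators $R$ on $\cH$ with $R\mathcal S\subset\mathcal S$. It
contains $\Gamma(U)$ whenever $U\Psi_*=\Psi_*$. The function $\mathsf d=\operatorname{dist}(\cdot,\mathcal S)$
satisfies $\mathsf d\circ R\le\mathsf d$ for $R\in\mathcal G$. For $d>N$, let
$\fh_d=\operatorname{span}(\phi_1,\dots,\phi_d)$, and let $P_d$ be the orthogonal projection onto
$\cH_d=\bigwedge^N\fh_d$. Define
\[
 G_d=\{R\in\mathrm U(\cH_d):\ \mathsf d\circ R\le\mathsf d\text{ on }\cH_d\},\qquad
 \fg_d=\{B=B^*:\ e^{-isB}\in G_d\text{ for all }s\ge0\}.
\]
A closed subsemigroup of a compact group is a group. So $G_d$ is a compact Lie group, with Lie algebra $i\fg_d$.
In particular, $\fg_d$ is a real vector space, invariant under conjugation by $G_d$. Its complex span $\fg_d^\C$
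is a Lie algebra, closed under adjoints, whose self-adjoint elements form $\fg_d$.

Let $\fl_d$ be the space of the operators $\dG(\kappa)$ with $\kappa$ self-adjoint on $\fh_d$. We write $a_f^*$ and $a_f$
for the creation and annihilation operators, $n_f=a_f^*a_f$, and $a_j,n_j$ when $f=\phi_j$.

\medskip\noindent
\emph{Step 1. If a unitary operator $U$ maps $\fh_d$ into the span of finitely many $\phi_j$, then}
\begin{equation}\label{step1}
 P_d\Gamma(U)^*\overline W\Gamma(U)|_{\cH_d}\in\fg_d+\fl_d .
\end{equation}
We apply Lemma~\ref{lem:wait} to $U\Psi_*$. Together with Lemma~\ref{lem:one}, it shows that
\[
 R_s=\Gamma(U)^*\Gamma(U_s)^*e^{-is\overline W}\Gamma(U)\in\mathcal G .
\]
As $s\downarrow0$, we have $R_s\to1$ strongly, and for $\Phi\in\cH_d$,
\[
 R_s\Phi=\Phi-is\Xi\Phi+o(s),\qquad \Xi=\Gamma(U)^*\bigl(\overline W-\dG(\kappa)\bigr)\Gamma(U).
\]
We remove the part of $\Xi\Phi$ outside $\cH_d$ by averaging over phases, as in dynamical decoupling \cite{VKL}.
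Let $Y$ be equal to $1$ on $\fh_d$ and to $e^{2\pi i/(N+1)}$ on $\fh_d^\perp$. Then $\Gamma(Y)\in\mathcal G$ is the
identity on $\cH_d$, and $\sum_{j=1}^{N+1}\Gamma(Y)^j=(N+1)P_d$. By induction, using $R_s\to1$,
\[
 (\Gamma(Y)R_s)^n\Phi=\Phi-is\sum_{j=1}^n\Gamma(Y)^j\Xi\Phi+o(s).
\]
Put $T_s=(\Gamma(Y)R_s)^{N+1}\in\mathcal G$ and $B=(N+1)P_d\Xi|_{\cH_d}$. Then $\|T_s\Phi-e^{-isB}\Phi\|=o(s)$,
uniformly on the unit sphere of $\cH_d$. A telescoping sum gives $T_{s/n}^n\Phi\to e^{-isB}\Phi$ as $n\to\infty$.
Hence $B\in\fg_d$. The compression of $\dG(U^*\kappa U)$ to $\cH_d$ belongs to $\fl_d$, and \eqref{step1} follows.

\medskip\noindent
\emph{Step 2. For orthonormal $f,g\in\fh_d$, we have $n_fn_g\in\fg_d+\fl_d$.}
We complete $f_1=f$, $f_2=g$ to an orthonormal basis of $\fh_d$, and we choose $U$ with $Uf_i=\phi_{j_i}$, where the
$j_i$ are given by Lemma~\ref{lem:sparse}. The matrix of $|x-y|^{-1}$ between the two-particle Slater determinants of
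the $\phi_{j_i}$ is non-negative, with diagonal entries $\omega_{j_ij_n}$. As $\delta\to0$, all its entries therefore
tend to zero, except for the diagonal entry $\omega_{12}$. Summing over pairs of particles, we obtain
\[
 P_d\Gamma(U)^*W\Gamma(U)|_{\cH_d}\to\omega_{12}\,n_fn_g .
\]
In the Slater basis formed from the $f_i$, this limit is diagonal. In the same basis, replacing $W$ by $\overline W$
only sets some off-diagonal entries to zero. Thus the operators \eqref{step1} have the same limit, and the
finite-dimensional space $\fg_d+\fl_d$ contains it.

\medskip\noindent
\emph{Step 3. For orthonormal $f,g\in\fh_d$, we have $n_fn_g\in\fg_d$.}
We eliminate the unknown one-particle term with two auxiliary orbitals. Put $f'=(f+\phi_{d+1})/\sqrt2$ and
$g'=(g+\phi_{d+2})/\sqrt2$. By Step~2, $n_{f'}n_{g'}+L\in\fg_{d+2}$ for some $L\in\fl_{d+2}$. We conjugate this
operator by $e^{i\vartheta(n_{d+1}+n_{d+2})}\in G_{d+2}$ and take the Fourier coefficient of $e^{2i\vartheta}$. The
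operator $L$ moves at most one particle, so it does not contribute. We find
\[
 \Theta=a_{d+1}^*a_f\,a_{d+2}^*a_g\in\fg_{d+2}^\C .
\]
Consequently, $\fg_{d+2}$ contains
\[
 [\Theta^*,\Theta]=n_fn_g(1-n_{d+1})(1-n_{d+2})-n_{d+1}n_{d+2}(1-n_f)(1-n_g).
\]
This operator leaves $\cH_d$ invariant and equals $n_fn_g$ there. By the definition of $\fg_d$, the claim follows.

\medskip\noindent
\emph{Step 4.} Summing $n_fn_g$ over an orthonormal basis $g$ of $\fh_d\cap f^\perp$ gives $(N-1)n_f$. Since $N\ge2$,
we get $\fl_d\subset\fg_d$, so all $a_i^*a_j$ with $i,j\le d$ belong to $\fg_d^\C$. Let $i,j,l$ be distinct, and let $M$ be
a product of number operators with indices other than $i$ and $j$. Then
\[
 [n_ln_i,\,Ma_i^*a_j]=n_lMa_i^*a_j .
\]
By induction, $\fg_d^\C$ contains $n_{l_1}\cdots n_{l_{N-1}}a_i^*a_j$ for distinct indices. Up to signs, these are the
matrix units between Slater determinants that differ in one orbital. Any two determinants are joined by a chain of
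such pairs, so these matrix units generate $\mathfrak{sl}(\cH_d)$. Hence $G_d\supset\mathrm{SU}(\cH_d)$, and $\mathsf d$
is constant on the unit sphere of $\cH_d$. These spheres increase, and their union is dense in the unit sphere of
$\cH$. Thus $\mathsf d$ is constant on the latter, and the constant is zero because $\mathcal S$ is not empty.
\end{proof}

\subsection{Expansion from the corner}

We can now reach the target by the time reverse of the compressing pulse.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Regular states are dense in $\cX(\Omega)$, so we may assume that $X^1=(\Psi^1,\Phi^1)$ is regular. Equation \eqref{U}
is invariant under complex conjugation combined with time reversal. Hence there is a joint solution $\tilde X$
on $(0,T]$ with the control $t^{-9/4}$ and $\tilde X(\theta)=X^1$. Lemma~\ref{lem:comp} applies to
$t\mapsto\overline{\tilde X(\theta-t)}$ and gives
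\begin{equation}\label{grad}
 \|\nabla\tilde X(t)\|\le Ct^{-3/4},\qquad\text{so that}\qquad\int_0^T\|\nabla\tilde X\|\dd t<\infty .
\end{equation}
It also shows that $\tilde X_k=D_{\eps_k}\tilde X(\eps_k^{4/3})$ is bounded in $Q$. The limit of this sequence belongs
to $\cX(K)$. By Theorem~\ref{thm:R}, for every $\delta'>0$ there is an attainable sequence $(X_k)$ with
$\lim_k\|X_k-\tilde X_k\|<\delta'$. We continue its controls up to the time $T$ by
\[
 u_k(t_k+\sigma_k+t)=(\eps_k^{4/3}+t)^{-9/4},\qquad t>0,
\]
and compare the solution with $\tilde X(\eps_k^{4/3}+t)$. By \eqref{stab} and \eqref{grad},
\[
 \|X(T;u_k)-\tilde X(T_k)\|\le C\|X_k-\tilde X_k\|,\qquad T_k=\theta+2\eps_k^{4/3}-\sigma_k\to\theta .
\]
The constant $C$ depends on $\tilde X$, but not on $k$, on $\delta'$, or on the attainable sequence. Therefore
$\lim_k\|X(T;u_k)-X^1\|\le C\delta'$. We choose $\delta'$ and then $k$ so that $u_k$ satisfies the strict inequality
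of the theorem. By \eqref{stab}, every $u\in C_c^\infty(0,T;\R)$ close enough to $u_k$ in $L^1$ satisfies it as well.
\end{proof}

\section{Analysis of the optimal control problems}\label{sec:oct}

To pass from Theorem~\ref{thm:main} to minimizers, we show that the TDKS density determines the control. As in
\cite{RG}, we use the second time derivative of the density. No analyticity is needed, because the control is scalar.
The next lemma holds on every bounded convex domain.

\begin{lemma}\label{lem:track}
For $\beta,\eta\ge0$ and $\rho_d\in L^2(0,T;L^2(\Omega))$, the functional \eqref{J} has a global minimizer. If $\beta>0$,
$\eta=0$, and $\rho_d$ is the TDKS density of a control $u_*\in H^1(0,T;\R)$, then any global minimizers $u_\nu$
converge to $u_*$ in $H^1(0,T)$ as $\nu\to0$.
\end{lemma}

\begin{proof}
If controls converge weakly in $H^1(0,T)$, then they converge uniformly. By Lemma~\ref{lem:wp}, the orbitals are bounded
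in $H^1$ and converge in $C([0,T];L^2)$, hence in $C([0,T];L^4)$. So the first two terms of \eqref{J} are weakly
continuous, and the direct method gives a minimizer.

For the second claim, $\hat J_\nu(u_\nu)\le\frac\nu2\|u_*\|_{H^1}^2$. Thus $\|u_\nu\|_{H^1}\le\|u_*\|_{H^1}$, and
every weak limit point $u$ produces the density $\rho=\rho_d$. It suffices to prove that $u=u_*$. For real
$\varphi\in C_c^\infty(\Omega)$, let $L=\nabla\varphi\cdot\nabla+\frac12\Delta\varphi$. The commutator $[-\Delta,L]$ is a
symmetric second-order operator with coefficients in $C_c^\infty(\Omega)$. We have
$\frac{\mathrm d}{\mathrm dt}\int\varphi\rho=2\Im\ip{\Psi}{L\Psi}$ and, almost everywhere,
\[
 \frac12\frac{\mathrm d^2}{\mathrm dt^2}\int\varphi\rho
 =\ip{\Psi}{[-\Delta,L]\Psi}+\int(V_0+V_H+V_{xc})\Div(\rho\nabla\varphi)-u\int\rho\,p\cdot\nabla\varphi .
\]
The left-hand side and the second term on the right depend only on $\rho$. We subtract the same identity for $u_*$.
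The $H^2$ bounds of Lemma~\ref{lem:wp} and \eqref{stab} then give
\[
 |u(t)-u_*(t)|\,\Bigl|\int\rho(t)\,p\cdot\nabla\varphi\Bigr|
 \le C\|\Psi(t;u)-\Psi(t;u_*)\|\le C\int_0^t|u-u_*|\dd t' .
\]
Let $t_0$ be the largest time at which the last integral vanishes, and suppose that $t_0<T$. The function
$\rho(t_0)\in W^{1,1}_0(\Omega)$ is not zero, so $p\cdot\nabla\rho(t_0)\ne0$. We can therefore choose $\varphi$ such that
$\int\rho(t)\,p\cdot\nabla\varphi$ stays away from zero near $t_0$. Gronwall's lemma gives $u=u_*$ beyond $t_0$, which is
a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:oct}]
Let $\Psi^1$ be an orthonormal family that vanishes on $A$, and let $\Phi_{\rm out}$ be its Slater determinant. Let
$\Phi_{\rm in}$ be the Slater determinant of an orthonormal family that vanishes outside $A$. The state
$\Phi^1=\sqrt{q/N}\,\Phi_{\rm in}+\sqrt{1-q/N}\,\Phi_{\rm out}$ has norm one, and $\int_A\rho_{\Phi^1}=q$.

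(a) Theorem~\ref{thm:main} gives smooth controls $u^{(n)}$ with $X(T;u^{(n)})\to(\Psi^1,\Phi^1)$. We take
$u_\nu=u^{(n(\nu))}$, where $n(\nu)\to\infty$ so slowly that $\nu\|u_\nu\|_{H^1}^2\to0$.

(b) With $q=N$, Theorem~\ref{thm:main} gives a smooth control $u_*$ that satisfies \eqref{fail}. Let $\rho_d$ be its
TDKS density. By Lemma~\ref{lem:track} and \eqref{stab}, the strict inequalities \eqref{fail} hold for all minimizers if
$\nu$ is small.

(c) Let $X_j$ be the joint solution on $\Omega_j$ with the same control $u_*$. By the energy identity, $X_j$ is bounded in
$L^\infty(0,T;H^1_0)$. The support of a test function on $\Omega$ or $\Omega^N$ eventually lies in $\Omega_j$ or
$\Omega_j^N$, and then its scalar product with the solution is Lipschitz in time, uniformly in $j$. Hence $(X_j)$ is relatively
compact in $C([0,T];L^2)$. By \eqref{hardy1} and \eqref{hardy2}, every limit point is a weak solution on $\Omega$, and by
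uniqueness it equals $X(\cdot\,;u_*)$. Thus $u_*$ satisfies \eqref{fail} on $\Omega_j$ for large $j$. We conclude as in (b),
applying Lemma~\ref{lem:track} on $\Omega_j$.
\end{proof}

\section{Conclusion}

On a convex domain in $\R^3$ with a non-resonant corner, one dipole field approximately controls the adiabatic TDKS
model with bounded exchange-correlation potential and the true $N$-electron system independently of each other, in any
positive time. Hence, in this setting, a guarantee that a computed field works for the true electrons has to use more than
the predicted final state; it must involve, for instance, the size of the field or the computed trajectory. This does not
conflict with the Runge-Gross theorem, which concerns the exact functional.

The result has three limitations. First, it gives no bound on the controls, and so no estimate of how small $\nu$ must be in
Theorem~\ref{thm:oct}. Second, the compressed densities become arbitrarily large, so the cut-off of the exchange potential
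is active along our trajectories; the model without cut-off is not treated. Third, we do not cover two-dimensional dots,
where Hardy's inequality, and with it our proof of \eqref{stab}, is not available.

\appendix
\section{Non-resonance of almost every corner}\label{app}

Analytic perturbation theory is a standard tool for generic controllability; see \cite{MS,PS}. Here only finitely many
parameters are available. We perturb the rectangular corner, which is separable and therefore resonant, and show that the
relevant resonances split at second order.

\subsection{Sums over the zeros of the Airy function}

Let $-\mu_1>-\mu_2>\dots$ be the zeros of $\Ai$, and put $d_{qj}=\mu_q-\mu_j$. Recall that $\mu_j\sim(3\pi j/2)^{2/3}$, and that
the gaps $\mu_{j+1}-\mu_j$ decrease, by Sturm's comparison theorem. The Dirichlet operator $-\partial_y^2+y$ on $(0,\infty)$
has the eigenvalues $\mu_j$ and the orthonormal eigenfunctions $\varphi_j(y)=\Ai(y-\mu_j)/\Ai'(-\mu_j)$. We need the classical
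formulas (see, e.g., \cite{BR})
\begin{equation}\label{airy}
 \ip{\varphi_j}{\varphi_j'}=0,\qquad\ip{\varphi_q}{\varphi_j'}=\frac1{d_{qj}},\qquad
 \ip{\varphi_q}{y\varphi_j}=-\frac2{d_{qj}^2}\qquad(q\ne j).
\end{equation}
The second follows by differentiating the equation for $\varphi_j$ and testing with $\varphi_q$, since
$\varphi_j'(0)=\varphi_q'(0)=1$. The third follows from $[-\partial_y^2+y,y]=-2\partial_y$. Define
\[
 F_{j,k}(r)=\sum_{q\ne j}\sum_{n\ne k}\frac1{d_{qj}^2\,d_{nk}^2\,(d_{qj}+rd_{nk})}.
\]
On a compact subset of $\C\setminus(-\infty,0]$, we have $|d_{qj}+rd_{nk}|\ge1$ for all but finitely many $(q,n)$. Since
$\sum_qd_{qj}^{-2}<\infty$, the function $F_{j,k}$ is meromorphic in this slit plane.

\begin{lemma}\label{lem:airy}
If $\mu_j-\mu_{j'}=\mu_l-\mu_{l'}\ne0$ and $F_{j,k}-F_{j',k}\equiv F_{l,k'}-F_{l',k'}$, then $k=k'$, $j=l$, and $j'=l'$.
\end{lemma}

\begin{proof}
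The Airy equation gives $\Ai(w-\mu_j)=\Ai'(-\mu_j)\bigl(w-\mu_jw^3/6+O(w^4)\bigr)$. This entire function has order $3/2$.
Hadamard's factorization and a comparison of Taylor coefficients at $w=0$ give
\[
 \frac{\Ai'}{\Ai}(w-\mu_j)=\frac1w+\sum_{q\ne j}\Bigl(\frac1{d_{qj}+w}-\frac1{d_{qj}}\Bigr),\qquad
 \sum_{q\ne j}\frac1{d_{qj}^2}=\frac{\mu_j}3 .
\]
By partial fractions,
\[
 g_j(w):=\sum_{q\ne j}\frac1{d_{qj}^2(d_{qj}+w)}=\frac{\mu_j}{3w}+\frac1{w^2}\frac{\Ai'}{\Ai}(w-\mu_j)-\frac1{w^3}.
\]
For $|\arg x|\le3\pi/4$ and $|x|\to\infty$, we have $(\Ai'/\Ai)(x)=-x^{1/2}-1/(4x)+O(|x|^{-5/2})$; see \cite[\S9.7]{DLMF}.
Hence, for large imaginary $w$,
\[
 \frac{g_j(w)-g_{j'}(w)}{\mu_j-\mu_{j'}}=\frac1{3w}+\frac12w^{-5/2}+\frac{\mu_j+\mu_{j'}}8w^{-7/2}+O(|w|^{-4}).
\]
Now $F_{j,k}(r)=\sum_{n\ne k}d_{nk}^{-2}g_j(rd_{nk})$. Taking $r=i\varrho$ with $\varrho\to+\infty$, we obtain
\[
 \frac{F_{j,k}(i\varrho)-F_{j',k}(i\varrho)}{\mu_j-\mu_{j'}}
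 =\frac{S_k(1)}{3\varrho}+\frac{S_k(5/2)}{2\varrho^{5/2}}+\frac{(\mu_j+\mu_{j'})S_k(7/2)}{8\varrho^{7/2}}+O(\varrho^{-4}),
\]
where
\[
 S_k(\sigma)=e^{-i\pi\sigma/2}\sum_{n>k}d_{nk}^{-2-\sigma}+e^{i\pi\sigma/2}\sum_{n<k}d_{kn}^{-2-\sigma}.
\]
For $\sigma=5/2$ and $\sigma=7/2$, the two phases are linearly independent over $\R$. Thus $S_k(7/2)\ne0$, and $S_k(5/2)$
determines $\sum_{n<k}d_{kn}^{-9/2}$. This sum is strictly increasing in $k$, because $d_{k+1,n+1}\le d_{kn}$ and the number of
terms grows. Comparing the coefficients of $\varrho^{-5/2}$ gives $k=k'$. The coefficients of $\varrho^{-7/2}$ then give
$\mu_j+\mu_{j'}=\mu_l+\mu_{l'}$. Together with the hypothesis on the differences, this proves the lemma.
\end{proof}

\subsection{Perturbation of the rectangular corner}

\begin{proof}[\bf Proof of Theorem~\ref{thm:generic}]
In the coordinates $x=\sum_iy_ie_i$, the operator $h$ becomes
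\[
 -\sum_{i,j}\gamma_{ij}\partial_i\partial_j+y_1+y_2+y_3\quad\text{on }(0,\infty)^3,
\]
where $\gamma$ is the inverse of the Gram matrix $(e_i\cdot e_j)$. The map $(e_1,e_2,e_3)\mapsto\gamma$ is a submersion onto the
cone $\mathcal P$ of positive definite symmetric matrices. It therefore suffices to show that the set
$\mathcal B\subset\mathcal P$ on which Definition~\ref{def:nr} fails is a null set. It is a Borel set, since the ordered
eigenvalues are continuous in $\gamma$, and so is $|\ip{\phi_j}{z\phi_k}|$ where the two eigenvalues are simple.

Let $\gamma(t)$ be obtained from $\gamma$ by multiplying the off-diagonal entries by $t$. For $t$ near $[0,1]$, the corresponding
operators form a self-adjoint holomorphic family of type (B) with compact resolvent. By
\cite[Chapter VII, Theorem 3.9 and Remark 4.22]{Kato}, there is an orthonormal basis of eigenfunctions that depend analytically on
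$t\in[0,1]$, as do the eigenvalues. The eigenfunctions are also analytic with values in $Q$, because the resolvent is holomorphic
as a map from $L^2$ to $Q$. Hence the matrix elements of $z$ are analytic.

At $t=0$ the variables separate, and we label the branches by $k\in\N^3$. With $\alpha_i=\gamma_{ii}^{1/3}$,
\[
 \lambda_k(0)=\sum_i\alpha_i\mu_{k_i},\qquad\phi_k(0)=\prod_i\alpha_i^{-1/2}\varphi_{k_i}(y_i/\alpha_i).
\]
We discard countably many planes in the space of the $\alpha$. Then the $\lambda_k(0)$ are distinct, and
$\lambda_k(0)-\lambda_{k'}(0)=\lambda_l(0)-\lambda_{l'}(0)$ holds only if
\begin{equation}\label{zeroth}
 \mu_{k_j}-\mu_{k'_j}=\mu_{l_j}-\mu_{l'_j}\qquad\text{for }j=1,2,3 .
\end{equation}
The perturbation is $-2t\sum_{i<j}\gamma_{ij}\partial_i\partial_j$, and it maps $\phi_k(0)$ into $L^2$. By \eqref{airy}, its term
with indices $i,j$ couples two labels only if they differ exactly in the positions $i$ and $j$. So the first-order correction
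vanishes, and different terms do not interfere at second order. The Rayleigh-Schr\"odinger formula gives
\begin{equation}\label{second}
 \lambda_k(t)=\lambda_k(0)-4t^2\sum_{i<j}\frac{\gamma_{ij}^2}{\alpha_i^3\alpha_j^2}F_{k_i,k_j}(\alpha_j/\alpha_i)+O(t^3),
\end{equation}
where each summand is symmetric in $i$ and $j$.

Call $k,k'$ neighbours if they differ in exactly one position $i$. This relation makes $\N^3$ a connected graph, and
$\ip{\phi_k(0)}{z\phi_{k'}(0)}\ne0$ for neighbours, by \eqref{airy}. Fix neighbours $k,k'$ and a pair $(l,l')\ne(k,k')$. We claim
that for almost every $\gamma$,
\begin{equation}\label{nonid}
 \lambda_k(t)-\lambda_{k'}(t)-\lambda_l(t)+\lambda_{l'}(t)\not\equiv0 .
\end{equation}
This is clear unless \eqref{zeroth} holds. In that case, $l_j=l'_j$ for $j\ne i$, and
$\mu_{k_i}-\mu_{k_i'}=\mu_{l_i}-\mu_{l'_i}\ne0$. By \eqref{second}, the coefficient of $t^2$ in \eqref{nonid} is
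\[
 -4\sum_{j\ne i}\frac{\gamma_{ij}^2}{\alpha_i^3\alpha_j^2}\,\tilde F_j(\alpha_j/\alpha_i),\qquad
 \tilde F_j=F_{k_i,k_j}-F_{k'_i,k_j}-F_{l_i,l_j}+F_{l'_i,l_j}.
\]
If both functions $\tilde F_j$ vanished identically, Lemma~\ref{lem:airy} would give $(l,l')=(k,k')$. So one of them is a nonzero
meromorphic function. For almost every $\alpha$, the coefficient is then a nonzero polynomial in the off-diagonal entries of
$\gamma$. This proves the claim.

There are countably many conditions, and each is analytic in $t$. Hence, for almost every $\gamma\in\mathcal P$, we have
$\gamma(t)\notin\mathcal B$ for all but countably many $t\in[0,1]$. For $t>0$, the map $\gamma\mapsto\gamma(t)$ is linear and
invertible. By Fubini's theorem, $\mathcal B\cap\{\gamma(t):\gamma\in\mathcal P\}$ is a null set for almost every $t\in(0,1)$.
Along a sequence of such $t$ tending to $1$, the sets $\{\gamma(t):\gamma\in\mathcal P\}$ cover $\mathcal P$. Thus $\mathcal B$ is
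a null set.

Finally, for almost every tetrahedron and $p$, the minimum of $z$ is attained at a single vertex $x_0$. The other vertices are
$x_0+s_ie_i$, with $s_i>0$ and $p\cdot e_i=1$. The variables $x_0$, $s_i$, $e_i$ are smooth coordinates for such pairs, and so the
second statement follows from the first.
\end{proof}

\end{document}
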